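# On the Boundedness Hypothesis in Mosco's Convergence Theorem for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper concerns the stability of the variational inequality

$$u\in K:\quad \langle Tu-g,v-u\rangle\ge 0\qquad\text{for all } v\in K. \tag{1}$$

Here $K$ is a closed convex set in a real reflexive Banach space $X$, $T$ is a monotone mapping with values in $X^*$, and $g\in X^*$. Replace $T$ by mappings $T_n$ whose graphs approach that of $T$, and $K$ by sets $K_n$ converging to $K$ in the sense of Mosco. By Theorem A of Mosco (*8*), weak limits of solutions of the perturbed inequalities solve (1), provided the mappings are hemicontinuous and the $T_n$ are *uniformly bounded on bounded sets*. Without this last hypothesis the statement is false. We determine what can take its place, first as a condition on the mappings and then as a condition on the sets.

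In Section 1 we introduce the condition on the mappings. On each bounded set it requires an estimate

$$\|T_nx\|\le M+M\max_{v\in F}\langle T_nx,x-v\rangle^+,$$

where $F$ is a *finite* subset of $K$. For maximal monotone mappings we give an equivalent geometric form.

In Section 2 we state the main results. Theorem A extends Mosco's theorem to sequences satisfying this estimate. It also covers multivalued maximal monotone mappings whose domains need not contain $K_n$. Theorem B shows that the estimate is *necessary* for stability under all perturbations of $K$, when $X$ is separable, the mappings are maximal monotone, and $K$ contains two points of the domain $D(T)$. If the estimate fails, every point of $K\cap D(T)$ is a strong cluster point of solutions on suitable polytopes $K_n$, whatever $g$ may be. For a single mapping $T$, under the same assumptions, the criterion becomes

$$0\in\operatorname{int}\,(D(T)-P)\qquad\text{for some polytope } P\subset K .$$

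Examples are given in Section 3 and the proofs in Section 4.

In Sections 5 and 6 we impose no uniform estimate on the $T_n$. We suppose instead that they are hemicontinuous and converge pointwise on $K$ to a locally bounded hemicontinuous mapping. Theorem C states that, if $K$ is not a single point, the perturbed problems converge (in the sense of graphs) for all such $T_n$ exactly when $K\cap K_n$ also converges to $K$.

The later results known to us give sufficient conditions, which involve both sequences of data, or a stronger convergence, or finite dimension. They are discussed in Section 0.

## 0. Preliminary Remarks

### 1. *Notation*

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The closed ball of radius $r$ about the origin of $X$ is $U_r$. A *polytope* is the convex hull $\operatorname{co}F$ of a non-empty finite set $F$. The symbol $(n_k)$ stands for a strictly increasing sequence of indices.

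Our results do not depend on the choice of an equivalent norm. We therefore take $X$ and $X^*$ locally uniformly convex, see (*17*). The duality mapping $J$ is then single-valued, continuous and strictly monotone, and

$$\langle Jx-Jy,x-y\rangle\ge(\|x\|-\|y\|)^2 .$$

Moreover, $x_k\rightharpoonup x$ and $\|x_k\|\to\|x\|$ imply $x_k\to x$. Hence so do $x_k\rightharpoonup x$ and $\langle Jx_k,x_k-x\rangle\to0$.

### 2. *Some Definitions*

A mapping $A$ from $X$ to $X^*$ may be multivalued, and is identified with its graph. It is *hemicontinuous* if it is single-valued, has convex domain, and is weakly continuous along segments. For $R>0$ we put

$$C^R(A)=\overline{\operatorname{co}}\,\{y:\ \|y\|\le R,\ \text{and } \|\xi\|\le R \text{ for some }\xi\in Ay\}.$$

For sets $E_n$, the set $\text{s-}\underline{\mathrm{Lim}}\,E_n$ consists of the strong limits of sequences with $e_n\in E_n$ for large $n$. As in (*8*), $K=\operatorname{Lim}K_n$ means that $K\subset\text{s-}\underline{\mathrm{Lim}}\,K_n$ and that $K$ contains all weak limits of sequences $v_k\in K_{n_k}$. For functions, $f=\operatorname{Lim}f_n$ means the same for the epigraphs. The functions $f,f_n$ are always convex, lower-semicontinuous, with values in $(-\infty,+\infty]$, and not identically $+\infty$.

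If $N_K$ is the normal cone mapping of $K$, inequality (1) is the case $B=N_K$ of

$$g\in Tu+Bu. \tag{2}$$

This also gives a meaning to (1) for multivalued $T$. The case $B=\partial f$ is the variational inequality for the convex function $f$.

### 3. *Known Results on Monotone Mappings*

**(R1)** (Rockafellar (*14*), (*15*).) A monotone $A$ is maximal if and only if $A+J$ is onto. Let $A$ be maximal monotone. Then each set $A^{-1}g$ is convex, and $A$ is onto if $A^{-1}$ carries bounded sets to bounded sets. If $D(A)$ meets the interior of $U_\rho$, then $A+N_{U_\rho}$ is maximal monotone.

**(R2)** If $T$ is monotone and hemicontinuous and $\operatorname{dom}f\subset D(T)$, then $T+\partial f$ is maximal monotone. This is Browder's existence theorem (*6*), applied to $T+J-g$.

**(R3)** (Attouch (*1*).) If $f=\operatorname{Lim}f_n$, then $\partial f\subset\text{s-}\underline{\mathrm{Lim}}\,\partial f_n$. In particular, if $K=\operatorname{Lim}K_n$, then $N_K\subset\text{s-}\underline{\mathrm{Lim}}\,N_{K_n}$.

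**(R4)** If $A,A'$ are maximal monotone and $0\in\operatorname{int}(C^R(A)-C^R(A'))$ for some $R$, then $A+A'$ is maximal monotone.

To see (R4), let $\Pi(A)$ be the projection on $X$ of the effective domain of the Fitzpatrick function

$$\varphi_A(x,a)=\sup_{(y,\xi)\in A}\{\langle a,y\rangle+\langle\xi,x\rangle-\langle\xi,y\rangle\}.$$

Simons and Zălinescu (*16*) prove that $A+A'$ is maximal whenever the cone generated by $\Pi(A)-\Pi(A')$ is a closed subspace. Now $\varphi_A\le R^2$ on the closed convex hull of the points of $A$ whose two components have norm at most $R$. That hull is weakly compact, so it projects onto $C^R(A)$. Hence $C^R(A)\subset\Pi(A)$.

### 4. *References for the Convergence Problem*

Since (*8*), the problem has often been studied as that of the convergence of sums $T_n+B_n$. Attouch, Moudafi and Riahi (*2*) work in Hilbert space under a uniform version of the condition of Brezis, Crandall and Pazy (*5*), which involves both sequences. Pennanen, Rockafellar and Théra (*11*) prove convergence in finite dimension when $0\in\operatorname{int}(D(T)-D(B))$, and show by examples that their results do not extend directly to infinite dimension. For the stronger convergence of graphs in the bounded Hausdorff sense, see Pennanen, Revalski and Théra (*10*) and Penot and Zălinescu (*13*). Theorems A and B supply an infinite-dimensional form of the theorem of (*11*), with a condition that is also necessary.

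Several of our tools are borrowed. Definition 1.1 is a variant of the quasi-boundedness of Browder and Hess (*7*), with finitely many base points. Definition 1.2 is a uniform analogue of the compactly epi-Lipschitzian property of convex sets (*4*). The method of bounding the two summands separately before taking weak limits goes back to (*5*). The category argument in Lemma 1.4 is the usual one for local boundedness (*14*). In Section 6 we use a form of the drop theorem of Daneš, derived from Ekeland's principle as in (*12*).

## 1. Quasi-Bounded and Transversal Sequences

Throughout Sections 1, 2 and 4 we assume:

**I.** *$T$ and $T_n$, $n=1,2,\dots$, are monotone mappings from $X$ to $X^*$, and $T\subset\text{s-}\underline{\mathrm{Lim}}\,T_n$ in $X\times X^*$.*

In this section $K$ is any non-empty subset of $X$.

### 1. *Definitions*

**Definition 1.1.** The sequence $(T_n)$ is *quasi-bounded relative to $K$* if for every $r>0$ there are a non-empty finite set $F\subset K$ and numbers $M>0$, $n_0$ such that

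$$\|a\|\le M+M\max_{v\in F}\langle a,x-v\rangle^+ \tag{1.1}$$

whenever $n\ge n_0$, $a\in T_nx$ and $\|x\|\le r$.

A uniformly bounded sequence has this property for every $K$.

**Definition 1.2.** The sequence $(T_n)$ is *transversal to $K$* if there are a finite set $F\subset K$ and numbers $\delta,R>0$ such that

$$U_\delta\subset C^R(T_n)-\operatorname{co}F\qquad\text{for all large } n .$$

### 2. *Comparison of the Two Notions*

**Lemma 1.1.** *If $A$ is monotone, $F$ is finite and $U_\delta\subset C^R(A)-\operatorname{co}F$, then*

$$\delta\|a\|\le R(R+\|x\|)+\max_{v\in F}\langle a,x-v\rangle\qquad\text{for all }(x,a)\in A. \tag{1.2}$$

*In particular, a sequence transversal to $K$ is quasi-bounded relative to $K$.*

*Proof.* If $\xi\in Ay$ and $\|y\|,\|\xi\|\le R$, then $\langle a,y-x\rangle\le\langle\xi,y-x\rangle\le R(R+\|x\|)$. The bound on $\langle a,y-x\rangle$ extends to all $y\in C^R(A)$. Write $y-v=(y-x)+(x-v)$ and take the supremum of $\langle a,y-v\rangle$ over $y\in C^R(A)$ and $v\in\operatorname{co}F$. ∎

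**Lemma 1.2.** *Let the $T_n$ be maximal monotone, let $(T_n)$ not be transversal to $K$, and let $x\in K\cap D(T)$. There is a constant $c$ with the following property. Given a finite set $F\subset K$ containing $x$, and given $\lambda\ge1$ and $0<\varepsilon\le1$, there exist arbitrarily large $n$, points $(y,a)\in T_n$ and unit vectors $p\in X^*$ such that*

$$\|y-x\|\le\varepsilon,\qquad\|a-\lambda p\|\le c,\qquad\langle p,y-v\rangle\le\varepsilon\quad\text{for all }v\in F. \tag{1.3}$$

*Proof.* Fix $\xi\in Tx$ and $(z_n,\xi_n)\in T_n$ converging to $(x,\xi)$. Put

$$c=\|\xi\|+2,\qquad\delta=\varepsilon^2/(8\lambda),\qquad R=\|x\|+\|\xi\|+1+2\lambda .$$

There are arbitrarily large $n$ for which $\|z_n-x\|\le\delta$, $\|\xi_n-\xi\|\le1$, and the non-empty closed convex set $C^R(T_n)-\operatorname{co}F$ omits a point of $U_\delta$. By separation there is a unit vector $p$ with

$$\langle p,w-v\rangle\le\delta\qquad\text{for all } w\in C^R(T_n),\ v\in F. \tag{1.4}$$

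By (R1), applied to a translate of $T_n$, there is $(y,a)\in T_n$ with

$$a+J(y-z_n)=\xi_n+\lambda p .$$

Monotonicity gives $\|y-z_n\|^2\le\lambda\langle p,y-z_n\rangle$. Thus $\|y-z_n\|\le\lambda$, whence $\|y\|\le R$ and $\|a\|\le R$. So (1.4) applies to $w=y$, which proves the last inequality of (1.3). Taking $v=x$ we also get

$$\|y-z_n\|^2\le2\lambda\delta=\varepsilon^2/4 ,$$

and the first two inequalities follow. ∎

**Lemma 1.3.** *Let the $T_n$ be maximal monotone and $K\cap D(T)\ne\varnothing$. Then $(T_n)$ is quasi-bounded relative to $K$ if and only if it is transversal to $K$.*

*Proof.* One implication is Lemma 1.1. Suppose $(T_n)$ is quasi-bounded but not transversal. Take $x\in K\cap D(T)$, choose $F$ as in Definition 1.1 for $r=\|x\|+1$, and adjoin $x$ to $F$. Lemma 1.2 with $\varepsilon=1/\lambda$ gives $(y,a)\in T_n$, with $n\ge n_0$ and $\|y\|\le r$, such that

$$\|a\|\ge\lambda-c,\qquad\max_{v\in F}\langle a,y-v\rangle\le1+c(1+\operatorname{diam}F).$$

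For large $\lambda$ this contradicts (1.1). ∎

### 3. *Criteria for Transversality*

Let $D_\infty$ be the set of all $y$ with $\limsup\operatorname{dist}(0,T_ny)<+\infty$, the distance to the empty set being $+\infty$.

**Lemma 1.4.** (a) *If $0\in\operatorname{int}(D_\infty-\operatorname{co}F)$ for some finite $F\subset K$, then $(T_n)$ is transversal to $K$.*

(b) *If $T$ is maximal monotone and $T_n=T$ for all $n$, then $(T_n)$ is transversal to $K$ if and only if $0\in\operatorname{int}(D(T)-\operatorname{co}F)$ for some finite $F\subset K$.*

(c) *If $X$ has finite dimension and $0\in\operatorname{int}(D(T)-K)$, then $(T_n)$ is transversal to $K$.*

*Proof.* (a) For an integer $R$, let $E_R$ be the closed convex hull of the points $y\in U_R$ such that $\operatorname{dist}(0,T_ny)<R$ for all $n\ge R$. The closed convex sets $E_R-\operatorname{co}F$ increase with $R$ and cover a ball $U_\delta$. By Baire's theorem, one of them is a neighbourhood of some $w\in U_\delta$. A later one also contains $-w$, and so is a neighbourhood of $0$. It remains to note that $E_R\subset C^R(T_n)$ for $n\ge R$.

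(b) Here $D_\infty=D(T)$, so (a) gives sufficiency. Conversely, let $U_\delta\subset C^R(T)-P$ with $P=\operatorname{co}F$, and let $\|w\|<\delta$. By (R4), $T+N_{P+w}$ is maximal monotone. Its domain is therefore non-empty, that is, $w\in D(T)-P$.

(c) Choose finitely many $y_i\in D(T)$ and $v_i\in K$ such that $\operatorname{co}\{y_i-v_i\}$ contains a ball $U_{2\delta}$. By I, for some $R$ there are $y_{i,n}\in C^R(T_n)$ with $y_{i,n}\to y_i$. Comparison of support functions shows that $\operatorname{co}\{y_{i,n}-v_i\}\supset U_\delta$ for large $n$. ∎

## 2. Arbitrary Perturbations of the Constraint

### 1. *Sufficiency*

Besides I we assume:

**II.** *$B$ and $B_n$, $n=1,2,\dots$, are maximal monotone, $B\subset\text{s-}\underline{\mathrm{Lim}}\,B_n$, and $D(T)\cap D(B)\neq\varnothing$. The closure of $D(B)$ is denoted by $K$.*

By (R3), the convergence required here holds for $B_n=N_{K_n}$ if $K=\operatorname{Lim}K_n$, and for $B_n=\partial f_n$ if $f=\operatorname{Lim}f_n$. We treat two cases.

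**(H)** *$T$ and the $T_n$ are hemicontinuous, and $B=\partial f$, $B_n=\partial f_n$, with $\operatorname{dom}f\subset D(T)$ and $\operatorname{dom}f_n\subset D(T_n)$.*

**(M)** *$T$ and the $T_n$ are maximal monotone.*

Case (H) is the setting of (*8*). Case (M) includes all monotone hemicontinuous mappings defined on the whole of $X$. Strong convergence will depend on a further condition:

**III.** *If $x_k\rightharpoonup x\in K\cap D(T)$, $a_k\in T_{n_k}x_k$, $(a_k)$ is bounded and $\langle a_k,x_k-x\rangle\to0$, then $x_k\to x$.*

Given $g_n\to g$ in $X^*$, we write

$$S=(T+B)^{-1}g,\qquad S_n=(T_n+B_n)^{-1}g_n .$$

**Theorem A.** *Assume* I, II *and either* (H) *or* (M)*. Let $(T_n)$ be quasi-bounded relative to $K$. Then:*

(a) *If $u_k\in S_{n_k}$ and $u_k\rightharpoonup u$, then $u\in S$. If $g_{n_k}=a_k+b_k$ with $a_k\in T_{n_k}u_k$ and $b_k\in B_{n_k}u_k$, then $(a_k)$ and $(b_k)$ are bounded, and*

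$$\langle a_k,u_k-u\rangle\to0,\qquad\langle b_k,u_k-u\rangle\to0. \tag{2.1}$$

*If* III *holds, then $u_k\to u$.*

(b) *$T+B$ is maximal monotone, so is $T_n+B_n$ for large $n$, and*

$$T+B\subset\text{s-}\underline{\mathrm{Lim}}\,(T_n+B_n).$$

(c) *If* III *holds and $S$ is non-empty and bounded, then $S_n\ne\varnothing$ for large $n$, and*

$$\sup\{\operatorname{dist}(w,S):w\in S_n\}\to0 .$$

**Remark 2.1.** Part (a) contains part (a) of Mosco's Theorem A, and his part (b) follows from it by reflexivity. His condition III implies ours. Under his uniform coerciveness condition, with $0\in K_n$, a bound on $S_n$ is obtained by testing with $v=0$, with no boundedness of the $T_n$. Our part (c) shows that coerciveness is not needed at all when III holds and $S$ is non-empty and bounded.

**Remark 2.2.** If $B=\partial f$, $B_n=\partial f_n$ and $f=\operatorname{Lim}f_n$, then in (a) we also have $f_{n_k}(u_k)\to f(u)$, as in Mosco's Theorem B. Indeed, take $v_n\to u$ with $f_n(v_n)\to f(u)$. Then

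$$f_{n_k}(u_k)\le f_{n_k}(v_{n_k})+\langle b_k,u_k-v_{n_k}\rangle\to f(u),$$

while $\liminf f_{n_k}(u_k)\ge f(u)$ because $f=\operatorname{Lim}f_n$.

We say that the $T_n$ have a *common modulus* if

$$\langle a-a',x-x'\rangle\ge\|x-x'\|\,\gamma(\|x-x'\|)\qquad\text{for all $n$ and all }(x,a),(x',a')\in T_n,$$

where $\gamma$ is continuous, strictly increasing and unbounded, with $\gamma(0)=0$.

**Corollary of Theorem A.** *Under the hypotheses of Theorem A, suppose that the $T_n$ have a common modulus. Then $S$ is a single point $u$, $S_n$ is a single point $u_n$ for large $n$, and $u_n\to u$.*

### 2. *Necessity*

**Theorem B.** *Let $X$ be separable, and assume* I *and* (M)*. Let $B$ be maximal monotone, let $K$ be the closure of $D(B)$, and suppose that $D(T)\cap D(B)$ has at least two points.*

(a) *The following are equivalent:*

- (i) *$(T_n)$ is quasi-bounded relative to $K$;*
- (ii) *$(T_n)$ is transversal to $K$;*
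- (iii) *for every $(B_n)$ satisfying* II *and every $g\in X^*$, each strong limit of points $u_k\in(T_{n_k}+B_{n_k})^{-1}g$ solves* (2).

(b) *Suppose that these conditions fail, and let $x\in K\cap D(T)$. Then there are $(B_n)$ satisfying* II*, indices $n_k$ and points $x_k\to x$ such that*

$$g\in(T_{n_k}+B_{n_k})x_k\qquad\text{whenever }\|g\|\le k. \tag{2.2}$$

*If $B=N_K$, one can take $B_n=N_{K_n}$, where the $K_n$ are polytopes and $K=\operatorname{Lim}K_n$.*

(c) *If $B=N_K$ and* III *fails, there are polytopes $K_n$ with $K=\operatorname{Lim}K_n$, and data $g_n\to g$, such that for $B_n=N_{K_n}$ some sequence $u_k\in S_{n_k}$ converges weakly but not strongly.*

Theorems A and B, with Lemma 1.4(b), give at once the following.

**Corollary of Theorem B.** *Let $X$ be separable, $T$ maximal monotone, and $K$ a closed convex set containing at least two points of $D(T)$. The following are equivalent:*

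- (i) *for all closed convex $K_n$ with $K=\operatorname{Lim}K_n$ and all $g$, each weak limit of points $u_k\in(T+N_{K_{n_k}})^{-1}g$ solves* (1);
- (ii) *$0\in\operatorname{int}(D(T)-P)$ for some polytope $P\subset K$.*

## 3. Applications

### 1. *Mappings Defined on the Whole Space*

Let $T,T_n:X\to X^*$ be monotone and hemicontinuous, with $T_nv\to Tv$ for every $v$. Then $D_\infty=X$, so by Lemmas 1.4(a) and 1.1 Theorem A applies to every convergent sequence of constraints.

For instance, let $\Omega$ be a bounded plane domain, $X=W_0^{1,2}(\Omega)$, and

$$Tv=-\Delta v+v\,e^{v^2},\qquad T_nv=-\Delta v+v\sum_{j\le n}\frac{v^{2j}}{j!}.$$

For each $v\in X$ the function $e^{v^2}$ lies in every $L^p(\Omega)$ with $p<\infty$, but its integral is unbounded on large balls of $X$, see (*9*). Thus $T$ is defined on $X$ and $T_nv\to Tv$, whereas the $T_n$ are not uniformly bounded. By the Corollary of Theorem A, the solutions nevertheless converge strongly whenever $K=\operatorname{Lim}K_n\neq\varnothing$.

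### 2. *Finite Dimension and Finite Codimension*

By Lemma 1.4(c), Theorem A(b) contains the finite-dimensional theorem of (*11*) quoted in Section 0. In infinite dimension, condition (ii) of the Corollary of Theorem B forces the linear span of $D(T)$ to have finite codimension. It fails, for example, for the Dirichlet Laplacian as an operator in $L^2(\Omega)$, even when $K=X$.

### 3. *Penalized Constraints*

Let $X$ be a separable Hilbert space, $Q$ an orthogonal projection with non-zero kernel, and $T_n=I+nQ$. Then I and (M) hold with $T=I+N_{\ker Q}$, and $\|Qy\|\le R/n$ on $C^R(T_n)$.

If $(T_n)$ is transversal to $X$, then $QU_\delta\subset-Q\operatorname{co}F$, so $Q$ has finite rank. The converse follows by taking for $\operatorname{co}F$ a cube about $0$ in the range of $Q$. Thus the penalty method is stable under all approximations $X=\operatorname{Lim}K_n$ exactly when $Q$ has finite rank. For infinite rank, (2.2) is an extreme form of the locking known from finite element theory (*3*).

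## 4. Proof of Theorems A and B

### 1. *Proof of Theorem A*

The hypotheses of the theorem are in force. We put $A=T+B$ and $A_n=T_n+B_n$. The letter $C$ denotes constants independent of $n$ and $k$. In the next two lemmas,

$$a_k\in T_{n_k}x_k,\qquad b_k\in B_{n_k}x_k,\qquad h_k=a_k+b_k .$$

**Lemma 4.1.** *If $(x_k)$ is bounded, then $\|a_k\|+\|b_k\|\le C(1+\|h_k\|)$.*

*Proof.* Take $F$ and $M$ from Definition 1.1 for some $r\ge\sup\|x_k\|$. Each $v\in F$ lies in the closure of $D(B)$. Hence, by II, there is a bounded sequence $(v_n,\eta_n)\in B_n$ with $\|v_n-v\|\le1/(2M)$ for large $n$. For $n=n_k$ large, monotonicity of $B_n$ gives

$$\begin{aligned}\langle a_k,x_k-v\rangle&=\langle h_k-b_k,x_k-v_n\rangle+\langle a_k,v_n-v\rangle\\&\le\langle h_k-\eta_n,x_k-v_n\rangle+\frac{\|a_k\|}{2M}\le C(1+\|h_k\|)+\frac{\|a_k\|}{2M}.\end{aligned}$$

Since $F$ is finite, (1.1) yields $\|a_k\|\le C(1+\|h_k\|)+\frac12\|a_k\|$. The lemma follows. ∎

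**Lemma 4.2.** *Suppose that $x_k\rightharpoonup x$, $h_k\rightharpoonup h$ and $\limsup\langle h_k,x_k-x\rangle\le0$. Then $h\in Ax$, and both $\langle a_k,x_k-x\rangle$ and $\langle b_k,x_k-x\rangle$ tend to $0$.*

*Proof.* By Lemma 4.1, $(a_k)$ and $(b_k)$ are bounded. It is enough to argue along subsequences for which

$$a_k\rightharpoonup a,\qquad b_k\rightharpoonup b,\qquad\langle a_k,x_k-x\rangle\to\alpha,\qquad\langle b_k,x_k-x\rangle\to\beta .$$

Then $a+b=h$ and $\alpha+\beta\le0$. Approximating points of $T$ and $B$ by points of $T_n$ and $B_n$, and using monotonicity, we obtain

$$\alpha+\langle a-\xi,x-v\rangle\ge0\qquad\text{for all }(v,\xi)\in T, \tag{4.1}$$

$$\beta+\langle b-\eta,x-v\rangle\ge0\qquad\text{for all }(v,\eta)\in B. \tag{4.2}$$

In case (H), adding these inequalities shows that $(x,h)$ is monotonically related to $A$. So $h\in Ax$ by (R2). We may now take $v=x$ in (4.1) and (4.2), which gives $\alpha,\beta\ge0$. Hence $\alpha=\beta=0$.

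In case (M), if $\alpha<0$, then (4.1) and maximality give $a\in Tx$, and the choice $v=x$ contradicts (4.1). So $\alpha\ge0$, and likewise $\beta\ge0$. Thus $\alpha=\beta=0$, and maximality gives $a\in Tx$ and $b\in Bx$. ∎

*Proof of* (a). Apply the two lemmas with $x_k=u_k$ and $h_k=g_{n_k}$. Since $u\in D(T)\cap K$, the last assertion follows from III. ∎

*Proof of* (b). We first show that for large $n$ the mapping $A_n$ is maximal and $D(A_n)$ meets a fixed ball. In case (H) this follows from (R2) and II, because $D(A_n)=D(B_n)$.

In case (M), Lemma 1.3 provides $F,\delta,R$ as in Definition 1.2. For each $v\in F$ choose a bounded sequence $(v_n,\eta_n)\in B_n$ with $\|v_n-v\|\le\delta/2$ for large $n$. Let $F_n$ be the finite set of these $v_n$. Comparing support functions, we find

$$U_{\delta/2}\subset C^R(T_n)-\operatorname{co}F_n .$$

Hence $A_n$ is maximal by (R4), and we can solve $a+b+Jx=0$ with $a\in T_nx$, $b\in B_nx$. For $v_n\in F_n$,

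$$\langle a,x-v_n\rangle\le-\langle Jx+\eta_n,x-v_n\rangle\le-\|x\|^2+C(1+\|x\|).$$

Inequality (1.2), for $T_n$, $F_n$ and $\delta/2$, now gives $\|x\|^2\le C(1+\|x\|)$. So $D(A_n)$ meets a fixed ball.

We treat the two cases together from here on. Fix $h\in X^*$, $v\in D(T)\cap D(B)$, $\xi\in Tv$ and $\eta\in Bv$. Choose $\rho$ so that $D(A_n)$ meets the interior of $U_\rho$ for large $n$, and

$$\rho(\rho-\|v\|)\ge1+\|h-\xi-\eta\|(\rho+\|v\|). \tag{4.3}$$

By (R1), $A_n+N_{U_\rho}+J$ is onto. Thus there are $x_n\in U_\rho$, $a_n\in T_nx_n$, $b_n\in B_nx_n$ and $\lambda_n\ge1$ with

$$a_n+b_n+\lambda_nJx_n=h,$$

and $\|x_n\|=\rho$ whenever $\lambda_n>1$. Lemma 4.1 gives $\|a_n\|+\|b_n\|\le C\lambda_n$. Compare $(x_n,a_n)$ and $(x_n,b_n)$ with points of $T_n$ and $B_n$ converging to $(v,\xi)$ and $(v,\eta)$. Monotonicity then yields

$$\langle h-\lambda_nJx_n-\xi-\eta,x_n-v\rangle\ge-\varepsilon_n\lambda_n,\qquad\text{with }\varepsilon_n\to0 .$$

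If $\lambda_n>1$, the left side is at most $-\lambda_n$, by (4.3). Therefore $\lambda_n=1$ for large $n$, that is, $h-Jx_n\in A_nx_n$.

Take any subsequence along which $x_n\rightharpoonup x$ and $(Jx_n)$ converges weakly. Since $J$ is monotone, $\limsup\langle h-Jx_n,x_n-x\rangle\le0$. Lemma 4.2 gives $\langle Jx_n,x_n-x\rangle\to0$, so that $x_n\to x$ and $Jx_n\to Jx$. The same lemma gives $h-Jx\in Ax$.

Thus $A+J$ is onto, and $A$ is maximal. Since $J$ is strictly monotone, $x$ is determined by $h$. So the whole sequence $(x_n,h-Jx_n)\in A_n$ converges to $(x,h-Jx)$. Every point of $A$ has this form for a suitable $h$. ∎

*Proof of* (c). Choose $\rho>1$ with $S\subset U_{\rho-1}$. Reflexivity and part (a), which holds for all data converging to $g$, give the following fact:

$$\text{if }x_k\in U_\rho,\ h_k\in A_{n_k}x_k\text{ and }h_k\to g,\text{ then }\operatorname{dist}(x_k,S)\to0. \tag{4.4}$$

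Take $u\in S$ and, by (b), points $(z_n,e_n)\in A_n$ converging to $(u,g)$. For large $n$ the mapping $A_n+N_{U_\rho}$ is onto, by (R1). So there are $x_n\in U_\rho$ and $\lambda_n\ge0$ with $g_n-\lambda_nJx_n\in A_nx_n$, and $\|x_n\|=\rho$ whenever $\lambda_n>0$. By monotonicity,

$$\lambda_n\rho(\rho-\|z_n\|)\le\lambda_n\langle Jx_n,x_n-z_n\rangle\le\langle g_n-e_n,x_n-z_n\rangle\to0 .$$

Hence $\lambda_n\to0$. By (4.4), $\|x_n\|<\rho$ for large $n$. Then $\lambda_n=0$ and $x_n\in S_n$.

Again by (4.4), for large $n$ the convex set $S_n$ has no point of norm $\rho$. It is therefore contained in $U_\rho$, and (4.4) gives the assertion. ∎

*Proof of the Corollary of Theorem A.* By I, the modulus $\gamma$ is valid for $T$, and hence for $A$ and the $A_n$. Existence and uniqueness follow from (b) and (R1). Take $(z_n,e_n)\in A_n$ converging to $(u,g)$. Then $\gamma(\|u_n-z_n\|)\le\|g_n-e_n\|\to0$. ∎

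### 2. *Proof of Theorem B*

Since $X\times X^*$ is separable, we can fix a dense sequence $(y_j,\eta_j)$ in the graph of $B$. The points $y_j$ are dense in $K$.

*Proof of* (a) *and* (b). Lemma 1.3 shows that (i) and (ii) are equivalent, and Theorem A shows that they imply (iii). Suppose that (ii) fails, and let $x\in K\cap D(T)$. Put

$$F_k=\{x,y_1,\dots,y_k\},\qquad m_k=k+\max_{j\le k}\|\eta_j\| .$$

Apply Lemma 1.2 with

$$F=F_k,\qquad\varepsilon=\frac1{2k},\qquad\lambda=\lambda_k=2k(c+m_k)(2+\operatorname{diam}F_k).$$

We obtain increasing indices $n_k$, points $(x_k,a_k)\in T_{n_k}$ with $\|x_k-x\|\le1/(2k)$, and unit vectors $p_k$. Choose $w_k\in X$ with $\|w_k\|=\langle p_k,w_k\rangle=1/k$.

For $j\le k$, the vector $d=y_j+w_k-x_k$ satisfies $\langle p_k,d\rangle\ge1/(2k)$ and $\|d\|\le2+\operatorname{diam}F_k$. Since $\|a_k-\lambda_kp_k\|\le c$, the choice of $\lambda_k$ gives

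$$\langle a_k-h,\ y_j+w_k-x_k\rangle\ge0\qquad\text{for } j\le k,\ \|h\|\le m_k. \tag{4.5}$$

By (4.5) with $h=g-\eta_j$, the set

$$\{(y_j+w_k,\eta_j):j\le k\}\ \cup\ \{(x_k,g-a_k):\|g\|\le k\}$$

is monotone. Let $B_{n_k}$ be a maximal monotone extension of it, and let $B_n=B$ for the other indices. Since $w_k\to0$, the closed set $\text{s-}\underline{\mathrm{Lim}}\,B_n$ contains every $(y_j,\eta_j)$, and hence all of $B$. So II and (2.2) hold.

If $B=N_K$, put instead

$$K_{n_k}=\operatorname{co}\{x_k,\ y_1+w_k,\dots,\ y_k+w_k\}, \tag{4.6}$$

and $K_n=\operatorname{co}\{y_1,\dots,y_n\}$ for the other indices. Every $y_j$ belongs to $\text{s-}\underline{\mathrm{Lim}}\,K_n$, and $K_{n_k}\subset K+U_{1/k}$. Hence $K=\operatorname{Lim}K_n$. By (4.5), $g-a_k\in N_{K_{n_k}}x_k$ for $\|g\|\le k$, which is (2.2).

If (iii) were true, (2.2) would give $(T+B)x=X^*$. This is impossible, since $T+B$ is monotone and its domain contains a point other than $x$. So (iii) fails, and both (a) and (b) are proved. ∎

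*Proof of* (c). Let $x_k,a_k,x$ violate III. Passing to a subsequence, we may suppose that $\|x_k-x\|$ is bounded away from $0$, that $a_k\rightharpoonup g$, and that $\|a_k-g\|$ either tends to $0$ or is bounded away from $0$. For each $j$ we have $\langle a_k-g,y_j-x_k\rangle\to0$. After a further extraction,

$$|\langle a_k-g,y_j-x_k\rangle|\le1/k\qquad\text{for }j\le k .$$

If $a_k\to g$, put $g_{n_k}=a_k$ and $w_k=0$. Otherwise put $g_{n_k}=g$, and choose $w_k\to0$ with $\langle a_k-g,w_k\rangle=1/k$. For the other indices put $g_n=g$.

Define $K_n$ as in (4.6) and the line following it. In both cases $x_k\in S_{n_k}$, and $K\subset\text{s-}\underline{\mathrm{Lim}}\,K_n$. Each point of $K_{n_k}$ differs from a point of $K$ by $\theta(x_k-x)+(1-\theta)w_k$, with $0\le\theta\le1$. Such differences tend weakly to $0$. Hence $K=\operatorname{Lim}K_n$. ∎

## 5. Pointwise Convergent Mappings, Special Perturbations

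Theorem B shows that, in its setting, giving up quasi-boundedness forces a restriction on the sets. We now find that restriction for mappings converging pointwise on $K$.

Let $K$ and $K_n$ be non-empty closed convex sets with $K=\operatorname{Lim}K_n$. Consider the assumption:

**I′.** *$T$ is monotone, hemicontinuous and locally bounded on $K$. Each $T_n$ is monotone and hemicontinuous on a convex set containing $K\cup K_n$. For every $v\in K$, $T_nv\to Tv$.*

No estimate on the $T_n$ is required on $K_n$, even locally. In (*8*), boundedness of the limit $T$ is a consequence of the hypotheses. We keep the notation $S$, $S_n$ of Section 2, with $B=N_K$ and $B_n=N_{K_n}$.

**Theorem C.** (a) *Suppose that*

$$K\subset\text{s-}\underline{\mathrm{Lim}}\,(K\cap K_n). \tag{5.1}$$

*Then, for all $T$ and $T_n$ satisfying* I′,

$$T+N_K\subset\text{s-}\underline{\mathrm{Lim}}\,(T_n+N_{K_n}). \tag{5.2}$$

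*Every weak limit of points $u_k\in S_{n_k}$ belongs to $S$. If the $T_n$ have a common modulus, the solutions exist, are unique, and converge strongly.*

(b) *Suppose that $K$ has at least two points and that* (5.1) *fails. Then there are monotone hemicontinuous $T_n:X\to X^*$, satisfying* I′ *with $T=0$, for which* (5.2) *fails.*

**Remark 5.1.** Condition (5.1) holds for all inner approximations $K_n\subset K$, nested or not, and for all outer approximations $K_n\supset K$.

**Remark 5.2.** The proof of (b) exhibits a point $(x,0)\in N_K$ missing from the right side of (5.2). In a Hilbert space, the solutions for the strongly monotone mappings $I+T_n$ and $g_n=x$ therefore do not converge strongly to the limit solution $x$.

**Remark 5.3.** In $l_2$, with unit vectors $e_n$, let

$$T_nx=x+nx^{(n)}e_n,\qquad T=I,\qquad K=\{x:|x^{(j)}|\le j^{-2}\text{ for all }j\}.$$

Then I, (M) and I′ hold. The $n$-th coordinate tends to $0$ uniformly on $C^R(T_n)-\operatorname{co}F$, so $(T_n)$ is not transversal to $K$. By Theorem B, some approximations of $K$ lead to false limits. By Theorem C, none satisfying (5.1) does.

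## 6. Proof of Theorem C

*Proof of* (a). Fix $(u,e)\in T+N_K$, and put

$$h=e+Ju,\qquad G=T+J-h,\qquad G_n=T_n+J-h .$$

Choose $\rho>\|u\|$, and let $K'=K\cap U_\rho$. Since $G$ is strictly monotone, $u$ is the only point of $K'$ with $\langle Gu,v-u\rangle\ge0$ for all $v\in K'$. By (R1) and (R2), for large $n$ there is $x_n\in K_n\cap U_\rho$ such that the continuous affine function

$$\ell_n(v)=\langle G_nx_n,v-x_n\rangle$$

is non-negative on $K_n\cap U_\rho$.

We claim that $x_n\to u$. It suffices to prove this along any subsequence for which $x_n\rightharpoonup x$ and $\|x_n\|\to s$. We restrict the indices to such a subsequence, and note that $x\in K'$.

For $m=1,2,\dots$ the set

$$O_m=\{v\in K':\ \ell_n(v)>-1/m\text{ for some }n\ge m\}$$

is open in $K'$. It contains $K'\cap K_n$ for all $n\ge m$. By (5.1), its closure contains every point of $K$ of norm less than $\rho$, so $O_m$ is dense in $K'$. By Baire's theorem, $E=\bigcap_mO_m$ is dense in $K'$.

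For $y\in E$ we have $\limsup\ell_n(y)\ge0$. Monotonicity of $T_n$ gives

$$\ell_n(y)+(\|y\|-\|x_n\|)^2\le\langle G_ny,y-x_n\rangle .$$

Since $G_ny\to Gy$, it follows that

$$(\|y\|-s)^2\le\langle Gy,y-x\rangle\qquad\text{for all }y\in E. \tag{6.1}$$

Now let $v\in K'$, $0<t<1$ and $v_t=x+t(v-x)$. Choose $y_j\in E$ with $y_j\to v_t$. From the identity

$$(1-t)(y_j-x)=t(v-y_j)+(y_j-v_t)$$

and the monotonicity of $G$, we obtain

$$(1-t)\langle Gy_j,y_j-x\rangle\le t\langle Gv,v-y_j\rangle+\|Gy_j\|\,\|y_j-v_t\| .$$

The last term tends to $0$, because $T$ is locally bounded. Hence (6.1) yields

$$(\|v_t\|-s)^2\le t\langle Gv,v-x\rangle .$$

Taking $v=x$ gives $s=\|x\|$, so $x_n\to x$. Moreover, $\langle Gv,v-x\rangle\ge0$ for every $v\in K'$. Replacing $v$ by $v_t$, dividing by $t$ and letting $t\to0$, we find $\langle Gx,v-x\rangle\ge0$. Thus $x=u$, and the claim is proved.

For large $n$ we now have $\|x_n\|<\rho$. Since $\ell_n(x_n)=0$ and $K_n$ is convex, $\ell_n\ge0$ on all of $K_n$. So $(x_n,h-Jx_n)$ belongs to $T_n+N_{K_n}$, and it converges to $(u,e)$. This proves (5.2).

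If $u_k\in S_{n_k}$ and $u_k\rightharpoonup w$, then (5.2) shows that $(w,g)$ is monotonically related to $T+N_K$. Hence $w\in S$, by (R2). The last assertion follows from (5.2) and (R2), as in the proof of the Corollary of Theorem A. ∎

*Proof of* (b). We first find $x\in K$, $\sigma>0$, an infinite set $N$ of indices, and closed convex sets $C_n$, $n\in N$, such that

$$C_n\supset K\cap U_n,\qquad C_n\cap K_n\neq\varnothing,\qquad C_n\cap K_n\cap(x+U_\sigma)=\varnothing. \tag{6.2}$$

If $K\cap K_n\ne\varnothing$ for all large $n$, the failure of (5.1) allows us to take $C_n=K$.

Otherwise there are infinitely many $n$ for which $L=K\cap U_n$ is non-empty and disjoint from $K_n$. Fix such an $n$. Since $L$ is weakly compact, there is $p\in X^*$ with

$$\langle p,z-v\rangle\ge1\qquad\text{for all } z\in K_n,\ v\in L .$$

Choose $z_0\in K_n$. Let $d$ be the diameter of the closed convex set $W=\operatorname{co}(L\cup\{z_0\})$. By Ekeland's principle there is $y_n\in W\cap K_n$ such that

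$$\langle p,z-y_n\rangle\ge-\frac{\|z-y_n\|}{2d}\qquad\text{for all } z\in W\cap K_n .$$

If $z=y_n+t(v-y_n)$ lies in $K_n$, with $v\in L$ and $0\le t\le1$, these two inequalities give $-t\ge-t/2$. So $t=0$. Thus $C_n=\operatorname{co}(L\cup\{y_n\})$ meets $K_n$ only at $y_n$. Since $K$ has two points, there are $x\in K$ and $\sigma>0$ with $\|y_n-x\|>\sigma$ for infinitely many of these $n$. This establishes (6.2).

For $n\in N$, fix $y_n\in C_n\cap K_n$. The weakly compact set $K_n\cap(x+U_\sigma)$ is empty or at positive distance from $C_n$. We can therefore choose $\lambda_n>0$ so that the function

$$\psi_n=\lambda_n\operatorname{dist}(\cdot,C_n)^2$$

exceeds $\|y_n-x\|+\sigma$ on that set. With our norm, $\psi_n$ is convex, continuous and Gâteaux differentiable. Let $T_n$ be its gradient for $n\in N$, and let $T_n=0$ otherwise. Each $T_n$ is monotone and hemicontinuous on $X$. For each $v\in K$ we have $T_nv=0$ for large $n$. So I′ holds with $T=0$.

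Finally, let $n\in N$, $\|z-x\|\le\sigma$ and $e\in(T_n+N_{K_n})z$. Then

$$0=\psi_n(y_n)\ge\psi_n(z)+\langle e,y_n-z\rangle,\qquad\psi_n(z)>\|y_n-z\|,$$

so $\|e\|>1$. Hence the point $(x,0)$ of $N_K$ does not belong to $\text{s-}\underline{\mathrm{Lim}}\,(T_n+N_{K_n})$. ∎
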